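Claude

*Autonomous unpublished manuscript*

UDC 519.6

# PARETO SELECTION UNDER INDEPENDENT ADDITIVE NOISE: A CONVERGENCE CRITERION AND THE WEIGHTED-SUM LIMIT

A continuous vector function on a compact set is estimated at $N$ trial points, and the points with approximately nondominated estimates are kept. The errors are additive, independent and identically distributed, with an arbitrary law that may depend on $N$. The points may be chosen adaptively, provided every open set receives a positive share of them. We find a condition on the error laws that is sufficient for convergence in probability on every problem, and necessary already for pure random search. For nondegenerate Gaussian errors it holds exactly when the number of replications per point grows faster than $\ln N$. With $o(\ln N)$ replications, only the maximizers of weighted sums of the criteria survive in the limit.

**Keywords:** vector optimization, noisy evaluation, random search, nondominated archive, supported solutions, stability of sample extremes.

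## INTRODUCTION

The subject of this paper is the limit behavior of Pareto selection when the compared values are Monte Carlo estimates. Consider the problem

$$F(x)=(F_1(x),\dots,F_m(x))\to\max_{x\in X},\tag{1}$$

where $m\ge2$, the set $X\subset\mathbb R^n$ is compact and $F$ is continuous. Maximizers of nonnegative weighted sums of the criteria are called supported solutions. In a nonconvex problem they may be a small part of the Pareto set [1]. This is a main reason for using methods that generate many trial points and keep the nondominated ones, such as parameter space investigation [2], evolutionary algorithms [3] and their stochastic versions [4].

Norkin [5] proved that such methods approximate the $\varepsilon$-nondominated solutions from both sides if the trial points become dense and the estimates converge uniformly. Ondes and Hunter [6] obtained finite-sample error bounds and a trade-off between the numbers of points and replications. For persistent noise, re-evaluation strategies have been designed [7], and robustness has been proved on a discrete benchmark with a linear front [8]. With a single criterion the errors need not vanish at all: the best observed point of a random search converges under additive noise with stable extremes, Gaussian noise included (see [9]).

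Which errors can a vector problem tolerate, and what does the method find when it fails? For additive errors that are independent and identically distributed across trial points, and for searches that give every open set a positive share of the points, we obtain the following answers.

- If the extremes of the errors are stable, the method solves an explicit modification of (1), lying between Pareto optimization and weighted-sum optimization (Theorem 1).
- Pure random search converges on every problem if and only if the errors are stable and their cloud has a sharp corner. No regularity of the error laws is assumed (Theorem 2).
- For Gaussian errors the threshold is $\ln N$ replications per point, and below it Pareto selection becomes the weighted-sum method (Theorem 3). For a fixed regular log-concave law with independent, identically distributed components, the threshold is a double-exponential tail (Theorem 4).
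- For pure random search with isotropic Gaussian errors, at and below the threshold, we find the asymptotic size and distribution of the nondominated set (Theorem 5).
- For pure random search with fixed Gaussian noise, no other selection rule based on the estimates alone removes the failure (Theorem 6).

Stability of extremes goes back to Gnedenko [10]. Gaussian clouds were described by Goodman [11], and convex hulls of log-concave samples by Fresen [12]. Lemma 2 adapts the convexity argument of [12] to orthants. The function $g_C$ below is Gerstewitz's scalarizing functional [13]. The integral formula for the expected number of nondominated points is classical [14], and Díaz and Golin [15] found the order of this number for certain planar uniform laws with bounded noise. Our question is which unperturbed points are selected.

## PROBLEM SETTING

Vector inequalities are componentwise. We write $\mathbf 1=(1,\dots,1)$, $\Delta=\{u\in\mathbb R^m_+:\sum u_i=1\}$ and $L=\ln N$. The Euclidean norm is $|\cdot|$, the maximum norm is $\|\cdot\|$, and $y_+$ is the positive part of $y$. Put

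$$\gamma(x)=\max_{z\in X}\min_{u\in\Delta}\langle u,F(z)-F(x)\rangle,\qquad
\gamma_{\rm lin}(x)=\min_{u\in\Delta}\max_{z\in X}\langle u,F(z)-F(x)\rangle .$$

The set $\{\gamma\le\varepsilon\}$ consists of the $\varepsilon\mathbf 1$-nondominated solutions of (1). The zeros of $\gamma$ are the weakly Pareto optimal solutions, and the zeros of $\gamma_{\rm lin}$ are the supported solutions.

In stochastic optimization $F$ is an expectation and is estimated by simulation. For each $N$ we consider a run with trial points $x_1,\dots,x_N\in X$ and estimates

$$y_k=F(x_k)+\xi_k,\qquad k=1,\dots,N.\tag{2}$$

The error $\xi_k$ has law $Q_N$ and is independent of $(x_1,\xi_1,\dots,x_{k-1},\xi_{k-1},x_k)$. Its components may be dependent, and $x_k$ may depend on all earlier observations. The output with tolerance $\varepsilon\ge0$ is

$$X_N^*(\varepsilon)=\{x_k:\ \text{there is no } j \text{ with } y_j>y_k+\varepsilon\mathbf 1\}.$$

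For $\varepsilon=0$ this is the archive obtained by adding the points one at a time and deleting the strictly dominated ones.

We assume that $X$ is the support of a nonatomic probability measure $\mu$, for example a box with the uniform distribution. *Pure random search* draws the $x_k$ from $\mu$, independently of each other and of the errors. The task is to describe $X_N^*(\varepsilon)$ as $N\to\infty$.

## MAIN RESULTS

**Definition 1** (tracking and consistency). Scheme (2) *tracks* functions $\theta_N:X\to\mathbb R_+$ if, for all $\varepsilon\ge0$ and $\delta>0$, the following hold with probability tending to one:

(I) $\theta_N\le\varepsilon+\delta$ on $X_N^*(\varepsilon)$;

(II) every $x$ with $\theta_N(x)\le\varepsilon$ is within distance $\delta$ of $X_N^*(\varepsilon+\delta)$.

The scheme is *consistent* if it tracks $\gamma$.

Consistency is the probabilistic form of the two inclusions in [5, Theorem 1]. Tracking is unaffected if $\theta_N$ is changed by a term that tends to zero uniformly.

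**Definition 2** (lower sets). A *lower set* is a nonempty closed set $C\subset\mathbb R^m$ that is bounded above and satisfies $C-\mathbb R^m_+=C$. Put

$$g_C(y)=\min\{t:y-t\mathbf 1\in C\},\qquad d(C,C')=\sup_y|g_C(y)-g_{C'}(y)|,$$

$$\gamma_C(x)=\inf_{c\in\mathbb R^m}\max_{z\in X}\big[g_C(c)-g_C(c+F(x)-F(z))\big].\tag{3}$$

The function $g_C$ is finite and nondecreasing, $g_C(y+t\mathbf 1)=g_C(y)+t$, and $C=\{g_C\le0\}$. Hence the infimum in (3) may be restricted to $g_C(c)=0$. The inequality $d(C,C')\le\delta$ means that $C\subset C'+\delta\mathbf 1$ and $C'\subset C+\delta\mathbf 1$.

**Definition 3** (stability). Let $H_{N,\beta}$ be the smallest lower set containing $\lceil\beta N\rceil$ independent draws from $Q_N$. The errors are *stable with shapes* $C_N$ if the $C_N$ are nonrandom lower sets and $d(H_{N,\beta},C_N)\to0$ in probability for every $\beta\in(0,1]$.

We begin with the basic properties of (3) and a test for stability.

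**Lemma 1.** For all lower sets $C,C'$,

$$\gamma\le\gamma_C\le\gamma_{\rm lin},\qquad |\gamma_C-\gamma_{C'}|\le2d(C,C'),\qquad |\gamma_C(x)-\gamma_C(x')|\le\|F(x)-F(x')\|.$$

*Proof.* The bound $g_C(c+v)\le g_C(c)+\max_i v_i$ gives $\gamma\le\gamma_C$ and the last inequality. The middle one follows directly from (3).

Let $u\in\Delta$, $u>0$. Since $C$ is closed and bounded above, $\langle u,\cdot\rangle$ attains its maximum on $C$ at some $c$. As $y-g_C(y)\mathbf 1\in C$, we have $g_C(y)\ge\langle u,y-c\rangle$ for all $y$. Together with $g_C(c)\le0$, this gives $\gamma_C(x)\le\max_z\langle u,F(z)-F(x)\rangle$. Take the infimum over $u$. ∎

**Lemma 2.** Let each $Q_N$ have a log-concave density. Suppose there are $a_N\in\mathbb R^m$ and $w_N\ge1$ such that

$$Q_N\{\xi\ge a_N\}\ge\tfrac12,\qquad Q_N\{\xi\le a_N+w_N\mathbf 1\}\ge1-N^{-2},\qquad w_N=o(L/\ln L).$$

Then the errors are stable with shapes $C_N=\{y:Q_N\{\xi\ge y\}\ge1/N\}$.

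*Proof.* Take $N$ large and omit it as an index. By Prékopa's theorem [16], a law with a log-concave density has a log-concave survival function and log-concave marginal distribution functions. Thus $\Lambda(y)=-\ln Q\{\xi\ge y\}$ is convex and nondecreasing. If $\Lambda(y)<2L$, then $y\le a+w\mathbf 1$. So $C=\{\Lambda\le L\}$ is a lower set.

Fix $\delta\in(0,1)$ and put $\tau=\delta/w$, so that $\tau L/\ln L\to\infty$. For $y\le a+w\mathbf 1$ we have $\Lambda(y-w\mathbf 1)\le\ln2$, and convexity gives

$$\Lambda(y-\delta\mathbf 1)\le(1-\tau)\Lambda(y)+1.\tag{4}$$

The distribution function of the $i$th component is at most $1/2$ at $a_i$ and at least $3/4$ at $a_i+w$. By log-concavity it is at most $(2/3)^{5L}\le N^{-2}$ at $a_i-5Lw$. So the cube $\Pi=[a-5Lw\mathbf 1,\,a+w\mathbf 1]$ has probability at least $1-(m+1)N^{-2}$. Choose a grid $Z\subset\Pi$ of at most $L^{3m}$ points such that every $y\in\Pi$ satisfies $z\le y\le z+\delta\mathbf 1$ for some $z\in Z$.

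If $\xi\in\Pi\setminus(C+2\delta\mathbf 1)$, its grid point satisfies $\Lambda(z-\delta\mathbf 1)>L$. By (4), $\Lambda(z)\ge L+\tau L-2$. Therefore

$$N\,Q\{\xi\notin C+2\delta\mathbf 1\}\le(m+1)/N+L^{3m}e^{2-\tau L}\to0 .$$

Conversely, let $c\in C$. Raising the coordinates of $c$ that lie below $\Pi$ gives a point of $\Pi$ at which $\Lambda\le L+1$. Its grid point satisfies $z\ge c-\delta\mathbf 1$ and, by (4), $\Lambda(z-\delta\mathbf 1)\le L-\tau L+2$. The probability that $z-\delta\mathbf 1\notin H_{N,\beta}$ for some such $z$ is at most $L^{3m}\exp(-\beta e^{\tau L-2})\to0$.

Thus $d(H_{N,\beta},C)\le2\delta$ with probability tending to one. ∎

The theorems use the following conditions.

**B1** (exploration). For every nonempty relatively open $U\subset X$ there is $\beta>0$ such that, with probability tending to one, at least $\beta N$ trial points lie in $U$.

**B2** (stability). The errors are stable with some shapes $C_N$.

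**B3** (corner). For all $\delta,R>0$ and all large $N$ there is $c\in C_N$ such that every $c'\in C_N$ with $c'\ge c-R\mathbf 1$ satisfies $c'\le c+\delta\mathbf 1$.

Condition B1 holds for pure random search and for equidistributed deterministic sequences. It also holds for any evolutionary algorithm that draws each new point from $\mu$ with a fixed positive probability. Uniformly vanishing errors, as in [5], satisfy B2 and B3 with $C_N=-\mathbb R^m_+$. We write $g_N=g_{C_N}$.

**Theorem 1** (on the problem that the scheme solves). Under B1 and B2, scheme (2) tracks $\gamma_{C_N}$.

*Proof.* Put $\eta=\delta/5$. Cover $X$ by finitely many nonempty relatively open sets of diameter less than $\eta$, on each of which $F$ varies by at most $\eta$ in the maximum norm. Choose one $\beta$ in B1 for all of them.

Whether $x_k$ lies in a given set is decided before $\xi_k$ is drawn. Hence the errors at successive visits to that set, continued by fresh draws after step $N$, are independent with law $Q_N$. By B1 and B2, with probability tending to one both of the following hold:

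(a) $g_N(\xi_k)\le\eta$ for all $k$;

(b) for all $z\in X$ and $c\in\mathbb R^m$ there is $j$ with $|x_j-z|<\eta$ and $y_j\ge F(z)+c-(g_N(c)+2\eta)\mathbf 1$.

In (b) we used $c-g_N(c)\mathbf 1\in C_N$.

Suppose no $y_j$ exceeds $y_k+\varepsilon\mathbf 1$. Applying (b) with $c=y_k-F(z)$ gives $-g_N(y_k-F(z))\le\varepsilon+2\eta$. With (a), this yields

$$g_N(y_k-F(x_k))-g_N(y_k-F(z))\le\varepsilon+3\eta\quad\text{for all }z\in X.\tag{5}$$

Taking $c=\xi_k$ in (3) proves (I).

Now let $\gamma_{C_N}(x)\le\varepsilon$. Choose $c$ with $g_N(c)=0$ and $g_N(c+F(x)-F(z))\ge-\varepsilon-\eta$ for all $z$. By (b) there is $k$ with $|x_k-x|<\eta$ and $y_k\ge F(x)+c-2\eta\mathbf 1$. If $y_j>y_k+(\varepsilon+5\eta)\mathbf 1$ for some $j$, then

$$\xi_j\ge c+F(x)-F(x_j)+(\varepsilon+3\eta)\mathbf 1 .$$

This gives $g_N(\xi_j)\ge2\eta$, contrary to (a). Hence $x_k\in X_N^*(\varepsilon+\delta)$, which proves (II). ∎

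**Corollary.** Assume B1 and B2.

1) Property (I) holds with $\theta_N=\gamma$.

2) If $F(X)-\mathbb R^m_+$ is convex, the scheme is consistent.

3) If $\gamma(z_0)=0<\limsup\gamma_{C_N}(z_0)$ for some $z_0$, the scheme is not consistent.

*Proof.* Assertion 1 follows from Lemma 1. So does assertion 2, since in that case $\gamma=\gamma_{\rm lin}$ by the minimax theorem. In case 3, Lemma 1 gives $\eta>0$ and a neighborhood of $z_0$ on which $\gamma_{C_N}>2\eta$ for infinitely many $N$. Along these $N$, the set $X_N^*(\eta)$ misses the neighborhood with probability tending to one. So (II) fails for $\gamma$ with $\varepsilon=0$. ∎

For counterexamples we fix distinct points $z_0,\dots,z_m\in X$ and continuous functions $\chi_1,\dots,\chi_m:X\to[0,1]$ with disjoint supports, $\chi_i(z_i)=1$ and $\chi_i(z_0)=0$. If the $i$th coordinate of $p^i\in\mathbb R^m$ is negative for each $i$, then $z_0$ is Pareto optimal for

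$$F=\chi_1p^1+\dots+\chi_mp^m.\tag{6}$$

**Theorem 2** (convergence criterion). Let the laws $Q_N$ be arbitrary. For pure random search:

1) property (I) with $\theta_N=\gamma$ holds for every continuous $F$ if and only if B2 holds;

2) the scheme is consistent for every continuous $F$ if and only if B2 and B3 hold.

Both sufficiency assertions hold for every search satisfying B1.

*Proof. Sufficiency.* Assertion 1 is contained in the Corollary. For assertion 2, take $c$ from B3 with $R>2\max_{x,z}\|F(x)-F(z)\|$. Let $v=F(x)-F(z)$ and $t=g_N(c+v)\le\max_iv_i$. The point $c'=c+v-t\mathbf 1$ belongs to $C_N$ and satisfies $c'\ge c-R\mathbf 1$. So B3 gives $t\ge\max_iv_i-\delta$. Hence $\gamma\le\gamma_{C_N}\le\gamma+\delta$ for large $N$, and Theorem 1 applies.

*Necessity of B2.* Fix $\beta\in(0,1]$ and $\delta>0$. Take a nonempty open $U\subset X$ with $\mu(U)<\beta/4$, and a continuous $\chi:X\to[0,1]$ that has maximum $1$ and vanishes outside $U$. Let $F=\delta\chi\mathbf 1$, so that $\gamma=\delta$ outside $U$.

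By (I), $X_N^*(0)\subset U$ with probability tending to one. Every estimate is at most some nondominated estimate. So on this event, for each $x_k\notin U$ there is $x_j\in U$ with $\xi_k\le\xi_j+\delta\mathbf 1$.

With probability tending to one, at least $\lceil N/2\rceil$ points lie outside $U$ and at most $\beta N$ lie inside. The errors are independent of the points. The probability that one group of errors is covered by another can only grow when the first group is reduced and the second is enlarged. Therefore

$$\mathsf P\{H_{N,1/2}\subset H'_{N,\beta}+\delta\mathbf 1\}\to1,$$

where the prime denotes an independent sample. Applying this to the two halves of a sample, we may replace $H_{N,1/2}$ by $H_{N,1}$. The case $\beta=1$, with the samples exchanged, gives the opposite inclusion. Thus $d(H_{N,1},H'_{N,\beta})\to0$ in probability for every $\beta$.

By Fubini's theorem there is a realization $C_N$ of $H'_{N,1}$ such that

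$$\mathsf E\min\{1,d(H_{N,1},C_N)\}\le\mathsf E\min\{1,d(H_{N,1},H'_{N,1})\}\to0.$$

The triangle inequality now gives B2.

*Necessity of B3.* Suppose B2 holds and B3 fails for some $\delta,R$. Let $v^i$ have $i$th coordinate $\delta$ and all other coordinates $-R$. For infinitely many $N$, every $c\in C_N$ has an index $i$ with $c+v^i\in C_N$. Take (6) with $p^i=\frac\delta2\mathbf 1-v^i$. For these $N$, for $g_N(c)=0$ and the corresponding $i$,

$$g_N(c+F(z_0)-F(z_i))=g_N(c+v^i)-\delta/2\le-\delta/2 .$$

Hence $\gamma_{C_N}(z_0)\ge\delta/2$, and the scheme is inconsistent by the Corollary. ∎

Next let each estimate be the average of $M_N\ge1$ replications with Gaussian noise of positive definite covariance $\Sigma$. Put $|u|_\Sigma=\langle u,\Sigma u\rangle^{1/2}$ and, for $0\le r<\infty$,

$$\Gamma_r(x)=\min_{u\in\Delta}\max_{z\in X}\min_{u'\in\Delta}\Big[\langle u',F(z)-F(x)\rangle+r\Big(|u'|_\Sigma-\frac{\langle u',\Sigma u\rangle}{|u|_\Sigma}\Big)\Big].\tag{7}$$

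**Theorem 3** (on the number of replications). Assume B1 and let $Q_N=\mathcal N(0,\Sigma/M_N)$. Then the scheme tracks $\Gamma_{\rho_N}$, where $\rho_N=\sqrt{2\ln N/M_N}$. In particular, it tracks

1) $\gamma$, if $M_N/\ln N\to\infty$;

2) $\Gamma_\rho$, if $\rho_N\to\rho\in(0,\infty)$;

3) $\gamma_{\rm lin}$, if $M_N/\ln N\to0$.

It is consistent for every continuous $F$ if and only if $M_N/\ln N\to\infty$.

*Proof.* Lemma 2 applies with a constant $a_N$ and $w_N=O(\sqrt L)$. Let $E_r=\{y:\langle y,\Sigma^{-1}y\rangle\le r^2\}-\mathbb R^m_+$. By convex separation,

$$g_{E_r}(y)=\max_{u\in\Delta}\big[\langle u,y\rangle-r|u|_\Sigma\big].$$

We first show that $d(C_N,E_{\rho_N})\to0$. If $y\notin E_{\rho_N}$, then $\langle u,y\rangle>\rho_N|u|_\Sigma$ for some $u\in\Delta$. The Gaussian tail bound for $\langle u,\xi\rangle$ gives $Q_N\{\xi\ge y\}<1/N$. Thus $C_N\subset E_{\rho_N}$.

Conversely, let $\langle y,\Sigma^{-1}y\rangle\le\rho_N^2$ and $K=[-\delta,\delta]^m$. Shifting the density and using the symmetry of $K$, we get

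$$Q_N\{\xi\ge y-\delta\mathbf 1\}\ge Q_N(y+K)\ge e^{-L}Q_N(K).$$

The factor $Q_N(K)$ is bounded away from zero, so $\Lambda(y-\delta\mathbf 1)\le L+O(1)$ uniformly in $y$. By (4), $y-2\delta\mathbf 1\in C_N$ for large $N$. The errors are therefore stable with shapes $E_{\rho_N}$.

Now let $g_{E_r}(c)=0$. Then $c\le y$ for some $y$ in the ellipsoid, and $\langle u,c\rangle=r|u|_\Sigma$ for some $u\in\Delta$. This forces $y=c(u):=r\Sigma u/|u|_\Sigma$. Since $g_{E_r}(c(u))=0$, monotonicity allows us to restrict the infimum in (3) to the points $c(u)$. Substitution gives $\gamma_{E_r}=\Gamma_r$, and Theorem 1 applies.

The coefficient of $r$ in (7) is continuous on $\Delta^2$. By the Cauchy–Schwarz inequality it is nonnegative and vanishes only for $u'=u$. Hence $\Gamma_r$ is nondecreasing and continuous in $r$, uniformly in $x$. Moreover $\Gamma_0=\gamma$, and $\Gamma_r\to\gamma_{\rm lin}$ uniformly as $r\to\infty$. This proves assertions 1–3.

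Finally, suppose $\rho_N\ge r>0$ infinitely often. Let $F^0$ be the function (6) in which $p^i$ has $i$th coordinate $-1/2$ and all other coordinates $1$. Every $u\in\Delta$ has a coordinate $u_i\le1/2$, so $\gamma_{\rm lin}(z_0)\ge1/4$. The function $\Gamma_r$ for $tF^0$ equals $t$ times the function $\Gamma_{r/t}$ for $F^0$. It is therefore positive at $z_0$ for small $t>0$. By the Corollary, the scheme is inconsistent for $tF^0$. ∎

The same failure occurs for tails much lighter than Gaussian ones.

**Theorem 4** (on a fixed error law). Assume B1. Let the error components be independent with a common positive log-concave density on $\mathbb R$ that does not depend on $N$. Write their survival function as $e^{-\psi}$ and put $h=\psi'$. Suppose that, for some $\kappa\in[0,\infty]$,

$$h(t)/\ln t\to\infty,\qquad h(t+s)/h(t)\to e^{\kappa s}\quad\text{for all }s>0\qquad(t\to\infty).$$

The scheme tracks $\gamma_{\rm lin}$ if $\kappa=0$, and $\gamma$ if $\kappa=\infty$. If $0<\kappa<\infty$, it tracks

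$$\gamma^{(\kappa)}(x)=\min_{u\in\Delta}\max_{z\in X}\Big[-\frac1\kappa\ln\sum_iu_ie^{\kappa(F_i(x)-F_i(z))}\Big].$$

It is consistent for every continuous $F$ if and only if $\kappa=\infty$.

*Proof.* Since $\psi(t)/(t\ln t)\to\infty$, we have $\psi^{-1}(2L+\ln m)=o(L/\ln L)$. So Lemma 2 applies, with $C_N=\{y:\sum\psi(y_i)\le L\}$.

Let $\kappa=\infty$. By l'Hôpital's rule, $\psi(t+\delta)/\psi(t)\to\infty$. Define $b$ by $m\psi(b)=L$. Then $b\mathbf 1\in C_N$, and for large $N$ every point of $C_N$ is at most $(b+\delta)\mathbf 1$. Thus B3 holds.

Let $\kappa<\infty$. The function $h$ is nondecreasing, so $h(t+s)/h(t)\to e^{\kappa s}$ locally uniformly in $s\in\mathbb R$. Consequently, for all $\eta,R>0$ there is $K$ such that

$$|h(t+s)-e^{\kappa s}h(t)|\le\eta h(t)+K\qquad(t\in\mathbb R,\ |s|\le R).$$

For $c$ with $\sum\psi(c_i)=L$, put $\lambda=\sum h(c_i)$ and $u_i=h(c_i)/\lambda$. Then $\lambda\to\infty$ uniformly in $c$. Integrating the last inequality gives, uniformly in $c$ and in bounded $v$,

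$$\lambda^{-1}\Big(\sum_i\psi(c_i+v_i)-L\Big)=\sum_iu_i\int_0^{v_i}e^{\kappa s}ds+o(1).$$

The left side vanishes when $v$ is replaced by the bounded vector $v-g_N(c+v)\mathbf 1$. Hence $g_N(c+v)$ equals $\langle u,v\rangle+o(1)$ if $\kappa=0$, and $\kappa^{-1}\ln\sum u_ie^{\kappa v_i}+o(1)$ if $\kappa>0$.

Every positive $u\in\Delta$ occurs, by the Lagrange condition at a maximizer of $\langle u,\cdot\rangle$ on $C_N$. So $\gamma_{C_N}$ converges uniformly to the stated function. The function $\gamma^{(\kappa)}$ for $tF^0$ equals $t\gamma^{(t\kappa)}$ for $F^0$, and $\gamma^{(t\kappa)}\to\gamma_{\rm lin}$ as $t\to0$. Inconsistency for $\kappa<\infty$ follows as in Theorem 3. ∎

For example, densities proportional to $\exp(-|t|^p)$ have $\kappa=0$ for every $p>1$. The density proportional to $\exp(-\cosh t)$ has $\kappa=1$.

Property (II) needs a positive tolerance. We now describe the archive with tolerance zero. Let $\Sigma$ be the identity matrix and $\rho_N\to\rho\in(0,\infty]$. Put $G=F/\rho$, so that $G=0$ when $\rho=\infty$, and

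$$\ell(y)=\min_{x\in X}|(y-G(x))_+|,\qquad S=\{y:\ell(y)=1\}.$$

The proof below shows that $S$ is a Lipschitz hypersurface. Let $\mathbf n(y)\ge0$ be its unit normal and $dA$ its area element, and set

$$\nu(dy)=2^{m-1}\mathbf n_1(y)\cdots\mathbf n_m(y)\,dA(y).$$

For $\rho<\infty$ let $\pi(y)=\rho(y-\mathbf n(y))$. For $\rho=\infty$ let $\pi(y)$ be the maximizer of $\langle y,\cdot\rangle$ on $F(X)$, which is unique for $\nu$-almost all $y$.

**Theorem 5** (on the limit distribution of the archive). Consider pure random search with these Gaussian errors, and let $A_N$ be the set of indices of nondominated estimates. Then $0<\nu(S)<\infty$, and for every continuous $\varphi$,

$$(\ln N)^{1-m}\sum_{k\in A_N}\varphi(F(x_k))\to\int_S\varphi(\pi(y))\,\nu(dy)\quad\text{in probability}.$$

In particular, let $M_N=o(\ln N)$. Then $|A_N|/(\ln N)^{m-1}\to1/(m-1)!$ in probability. The empirical distribution of $F(x_k)$, $k\in A_N$, converges weakly in probability to the law of

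$$\arg\max_{p\in F(X)}\sum_i\sqrt{D_i}\,p_i,\qquad D\text{ uniform on }\Delta .$$

*Proof. Step 1: the surface.* Let $g=g_{E_1}$, so that $g(y)$ is the root $t$ of $|(y-t\mathbf 1)_+|=1$. By the implicit function theorem $g$ is $C^1$. Its gradient is $(y-g(y)\mathbf 1)_+$, normalized to lie in $\Delta$.

Put $V=\mathbf 1^\perp$. For $v\in V$ the line $v+\mathbb R\mathbf 1$ meets $S$ at the single point

$$y(v)=v-\min_xg(v-G(x))\,\mathbf 1,$$

with $\ell<1$ below this point and $\ell>1$ above it. The minimum is Lipschitz in $v$. Wherever it is differentiable, all minimizers $x$ give the same gradient. These minimizers are exactly those in the definition of $\ell(y(v))$. So for almost all $v$ they give the same vector $(y(v)-G(x))_+=\mathbf n$, and $dA=\sqrt m\,dv/\sum\mathbf n_i$.

If $\mathbf n>0$, then $y=G(x)+\mathbf n$. Hence $\nu$ has bounded support and is finite.

To see that $\nu\ne0$, take a unit vector $u>0$ and a maximizer $x$ of $\langle u,G\rangle$, and put $y=G(x)+u$. For every $z$ we have $|(y-G(z))_+|\ge\langle u,y-G(z)\rangle\ge1$, so $y\in S$. Two such pairs satisfy $\langle y-y',u-u'\rangle\ge|u-u'|^2$. Thus $y\mapsto u$ is a Lipschitz map from a subset of $S$ onto the positive part of the unit sphere. This subset has positive area, and $\mathbf n=u>0$ almost everywhere on it.

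*Step 2: local asymptotics.* Put $Y_k=y_k/\rho_N$ and $G^N=F/\rho_N$, so that $G^N\to G$ uniformly. Let $\bar\Phi$ and $h$ be the standard normal survival function and hazard rate. The $Y_k$ are independent, with survival function

$$T(y)=\int_X\prod_i\bar\Phi\big(\sqrt{2L}\,(y_i-G^N_i(x))\big)\,\mu(dx).$$

Let $\mathsf E_y$ denote averaging over $x$ with weight proportional to this integrand, and put $h_i=h(\sqrt{2L}(y_i-G^N_i(x)))/\sqrt{2L}$. If $q$ is the density of $Y_k$, then

$$q=(2L)^m\,T\,\mathsf E_y\prod_ih_i,\qquad-\sum_i\partial_iT=2L\,T\,\mathsf E_y\sum_ih_i.\tag{8}$$

We have $0\le h(s)-s_+\le1$ and $-\ln\bar\Phi(s)=s_+^2/2+O(\ln(2+s_+))$. So the integrand equals $\exp(-L|(y-G(x))_+|^2+o(L))$, uniformly in $x$ and in bounded $y$. Since $\mu$ has full support, for any sequence $y^N\to y$,

$$-L^{-1}\ln T(y^N)\to\ell(y)^2,\tag{9}$$

and $\mathsf E_{y^N}$ concentrates on the minimizers in $\ell(y)$.

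Put $J_N(y)=\mathsf E_y\prod h_i/\mathsf E_y\sum h_i$. These functions are uniformly bounded on bounded sets, because $\prod h_i\le(\max h_i)^{m-1}\sum h_i$. For almost all $v$, the convergence $y^N\to y(v)$ implies $J_N(y^N)\to J(v):=\prod\mathbf n_i/\sum\mathbf n_i$.

*Step 3: two moments.* Let $\phi\ge0$ be continuous with compact support, and put $W_N=(2L)^{1-m}\sum_{k\in A_N}\phi(Y_k)$. Then

$$\mathsf EW_N=(2L)^{1-m}N\int\phi\,q\,(1-T)^{N-1}dy .$$

Write $y=v+t\mathbf 1$, so that $dy=\sqrt m\,dv\,dt$. On each line use the variable $s=NT(y)$, and denote the corresponding point by $y^N(v,s)$. By (8),

$$\mathsf EW_N=\sqrt m\int_V\int_0^N(\phi J_N)(y^N(v,s))\,(1-s/N)^{N-1}\,ds\,dv .$$

By (9), $y^N(v,s)\to y(v)$ for fixed $v$ and $s$. The integrand is $O(e^{-s/2})$ and vanishes outside a bounded set of $v$. Hence $\mathsf EW_N\to2^{1-m}\int\phi\,d\nu$.

The diagonal terms contribute $O(L^{1-m})$ to $\mathsf EW_N^2$. The other terms contribute at most

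$$m\int(\phi J_N)(y)\,(\phi J_N)(y')\Big(1-\frac{s+s'-s''}N\Big)^{N-2}ds\,ds'\,dv\,dv'.$$

Here $y=y^N(v,s)$, $y'=y^N(v',s')$ and $s''=NT(y\vee y')\le\min(s,s')$, where $\vee$ is the componentwise maximum. For $N\ge4$ the last factor is at most $e^{-(s+s')/4}$.

If $J(v)J(v')=0$, the integrand tends to zero. Suppose $J(v)J(v')>0$ and $v\ne v'$. The point $y(v)\vee y(v')$ differs from one of the two points, say $y(v)$. Every minimizer in $\ell(y(v))$ has $y(v)-G(x)>0$, so $\ell(y(v)\vee y(v'))>1$. By (9), $s''\to0$.

Dominated convergence now gives $\limsup\mathsf EW_N^2\le(\lim\mathsf EW_N)^2$, so the variance of $W_N$ tends to zero. By the Gaussian tail bound, all $Y_k$ lie in a fixed compact set with probability tending to one. Therefore $L^{1-m}\sum_{k\in A_N}\delta_{Y_k}\to\nu$ weakly in probability.

*Step 4: the true values.* Apply (5) with shapes $E_{\rho_N}$ and $\varepsilon=0$. It shows that, for all $k\in A_N$, the point $F(x_k)$ minimizes over $p\in F(X)$ the function

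$$\Psi_N(Y_k,p)=\rho_N\big[g(Y_k-p/\rho_N)-g(Y_k)\big],$$

up to a common error that tends to zero in probability. The functions $\Psi_N$ converge uniformly on compact sets. Their limit is $\Psi(y,p)=\rho[g(y-p/\rho)-g(y)]$ if $\rho<\infty$, and $\Psi(y,p)=-\langle\nabla g(y),p\rangle$ if $\rho=\infty$.

For $\nu$-almost all $y$ the unique minimizer of $\Psi(y,\cdot)$ is $\pi(y)$. For $\rho<\infty$ this follows from Step 1. For $\rho=\infty$, the measure $\nu$ is carried by the positive part of the unit sphere. There $\nabla g(y)$ is proportional to $y$, and the support function of $F(X)$ is differentiable almost everywhere.

Realize all runs on one probability space. Every subsequence has a further subsequence along which the preceding convergences hold almost surely. Along it, each limit point of $L^{1-m}\sum_{k\in A_N}\delta_{(Y_k,F(x_k))}$ has first marginal $\nu$ and is carried by the pairs $(y,p)$ in which $p$ minimizes $\Psi(y,\cdot)$. It is therefore the image of $\nu$ under $y\mapsto(y,\pi(y))$, which proves the convergence.

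For $\rho=\infty$, the substitution $D_i=y_i^2$ turns $\nu$ into the measure $dD_1\cdots dD_{m-1}$ on the simplex. Its mass is $1/(m-1)!$. ∎

One might hope to recover the lost solutions by changing the dominance relation. The last theorem excludes this when the noise level is fixed.

**Theorem 6** (on arbitrary selection rules). Consider pure random search with $Q_N=\mathcal N(0,\Sigma)$. Suppose $\gamma(z_0)=0$ and $F(z_0)$ is interior to the convex hull of $\{F(z):\gamma(z)>0\}$. Then no set of indices $I_N$, chosen as a measurable function of $y_1,\dots,y_N$, satisfies both

$$\max_{k\in I_N}\gamma(x_k)\to0\quad\text{and}\quad\min_{k\in I_N}|x_k-z_0|\to0\quad\text{in probability}.$$

*Proof.* Choose finitely many points $z'_1,\dots,z'_r$ and $\delta>0$ such that $\gamma(z'_l)>\delta$ and $F(z_0)$ is interior to the convex hull of the $F(z'_l)$. There is $\eta>0$ with $\max_l\langle a,F(z'_l)-F(z_0)\rangle\ge2\eta|a|$ for all $a$. Take neighborhoods $U_0$ of $z_0$ and $U_l\subset\{\gamma>\delta\}$ of $z'_l$ on which $F$ stays within Euclidean distance $\eta$ of its central value.

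Given all the estimates, the $x_k$ are independent with laws $\mu_{y_k}$, where

$$\mu_y(dx)\propto\exp\big(\langle\Sigma^{-1}y,F(x)\rangle-\tfrac12\langle F(x),\Sigma^{-1}F(x)\rangle\big)\,\mu(dx).$$

For each $y$ there is $l$ such that the first term of the exponent is everywhere on $U_l$ at least as large as anywhere on $U_0$. The second term is bounded. Hence $\mu_y(U_0)\le K\mu_y\{\gamma>\delta\}$ with $K$ independent of $y$.

If the second convergence holds, then $\sum_{k\in I_N}\mu_{y_k}(U_0)\ge1/2$ with probability tending to one. On this event, the conditional probability that some selected point has $\gamma>\delta$ is at least $1-e^{-1/(2K)}$. So the first convergence fails. ∎

**Remark 1.** For identity $\Sigma$ and $0<r<\infty$, the equality $\Gamma_r(x)=0$ means that a ball of radius $r$ touches $F(X)-\mathbb R^m_+$ at $F(x)$ from outside. Noise removes the parts of the front that this ball cannot reach.

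For example, let $X=[0,1]$ and $F(x)=(x^2,(1-x)^2)$. Every point is Pareto optimal, but $\gamma_{\rm lin}(x)=x(1-x)$. Under Gaussian noise of any fixed positive variance, $X_N^*(0)$ concentrates at the endpoints. The front is a parabolic arc with smallest radius of curvature $1/\sqrt2$. So with unit variances and $M_N\sim c\ln N$, the whole Pareto set is retained at every positive tolerance exactly when $c\ge4$.

**Remark 2.** More replications can destroy convergence. Let the noise be uniform on $[-1,1]^m$. With one replication, B2 and B3 hold for $C_N=\mathbf 1-\mathbb R^m_+$.

With $M_N=\lceil\ln N\rceil$ replications, Lemma 2 applies with $w_N=2$. By Cramér's theorem, an error component exceeds $t\in[0,1)$ with probability $N^{-I(t)+o(1)}$, where $I$ increases continuously and strictly from $0$ to $\infty$. Let $I(b)=1$. For large $N$, the set $C_N$ contains each vector with one coordinate $b-\delta$ and the others $-1$. Condition B3 with $R=2$ would then give $(b-2\delta)\mathbf 1\in C_N$, and hence $mI(b-2\delta)\le1$. This is false for small $\delta$, so pure random search is inconsistent on some problem.

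## CONCLUSIONS

For independent, identically distributed additive errors, the uniform convergence assumption of [5] can be replaced by an exact criterion. Stability of the errors keeps poor points out of the output and suffices for convex problems. Retaining all solutions of every nonconvex problem also requires a corner in the error cloud. Under Gaussian noise this means that the number of replications must grow faster than $\ln N$. With $o(\ln N)$ replications, Pareto selection under any exploring search has the same limit as the weighted-sum method.

The results are asymptotic and hold in probability. Since $\rho_N$ grows slowly, deep nonconvexities disappear only for very large $N$. Errors whose law depends on the point, common random numbers, and the pooling of repeated estimates at selected points are not covered.

1. Miettinen K. Nonlinear multiobjective optimization. — Boston: Kluwer, 1999.
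2. Sobol I.M., Statnikov R.B. Selection of optimal parameters in problems with multiple criteria. 2nd ed. — Moscow: Drofa, 2006 (in Russian).
3. Deb K. Multi-objective optimization using evolutionary algorithms. — Chichester: Wiley, 2001.
4. Gutjahr W.J., Pichler A. Stochastic multi-objective optimization: a survey on non-scalarizing methods // Annals of Operations Research. — 2016. — 236. — P. 475–499.
5. Norkin B.V. On the approximation of vector optimization problems // Kibernetika i vychislitelnaya tekhnika. — 2015. — 179.
6. Ondes B.E., Hunter S.R. Global multi-objective simulation optimization: error bounds and convergence rates // Optimization Online. Preprint. — 2025.
7. Fieldsend J.E., Everson R.M. The rolling tide evolutionary algorithm: a multiobjective optimizer for noisy optimization problems // IEEE Transactions on Evolutionary Computation. — 2015. — 19. — P. 103–117.
8. Dinot M., Doerr B., Hennebelle U., Will S. Runtime analyses of multi-objective evolutionary algorithms in the presence of noise // Proceedings of IJCAI. — 2023. — arXiv:2305.10259.
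9. Devroye L., Krzyżak A. Random search under additive noise. In: Modeling uncertainty. — Boston: Kluwer, 2002.
10. Gnedenko B.V. Sur la distribution limite du terme maximum d'une série aléatoire // Annals of Mathematics. — 1943. — 44. — P. 423–453.
11. Goodman V. Characteristics of normal samples // Annals of Probability. — 1988. — 16. — P. 1281–1290.
12. Fresen D. A multivariate Gnedenko law of large numbers // Annals of Probability. — 2013. — 41. — P. 3051–3080.
13. Gerth C., Weidner P. Nonconvex separation theorems and some applications in vector optimization // J. of Optimization Theory and Applications. — 1990. — 67. — P. 297–320.
14. Barndorff-Nielsen O., Sobel M. On the distribution of the number of admissible points in a vector random sample // Theory of Probability and Its Applications. — 1966. — 11. — P. 249–269.
15. Díaz J., Golin M. Smoothed analysis of the expected number of maximal points in two dimensions. — 2018. — arXiv:1807.06845.
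16. Prékopa A. On logarithmic concave measures and functions // Acta Scientiarum Mathematicarum (Szeged). — 1973. — 34. — P. 335–343.
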